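# The Snapshot Cost of Convex Covariance Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fitting a linearly structured $m\times m$ covariance matrix to $L$ snapshots when $m/L\to\gamma\in(0,1)$. The usual covariance matching criteria are all efficient for fixed $m$, but in this regime each behaves as if it had only a fraction of the snapshots. We compute this fraction for a general convex spectral criterion. It is $(1-\gamma)^3/(1+\gamma)$ for the criterion of COMET and COM-Lasso, $1-\gamma$ for the dual likelihood, and $4(1-\gamma)/(4-3\gamma)$ for SPICE. The same fraction determines the support recovery threshold of the associated non-negative Lasso for weak sources. We then find the best convex criterion, which is the Gaussian negative log-likelihood continued along a tangent line. It attains the Cramér–Rao bound if and only if $1/\gamma\ge 6+4\sqrt2$. Finally, we prove that no convex affine-invariant criterion, smooth or not, does better even for one source in white noise. At $L=2m$ the optimal efficiency is about $0.956$, against $1/12$ for COMET.

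*Keywords:* Covariance matching, non-negative Lasso, generalized least squares, SPICE, asymptotic efficiency, random matrices

## 1. Introduction

Covariance matching replaces the non-convex Gaussian likelihood of a linear covariance model by a convex criterion. Owrang, Bresler and Jansson [1] base their model selection method, COM-Lasso, on the generalized least squares criterion known as COMET [2, 3]. Its weight is the inverse of the very sample covariance that is being fitted. This choice is justified by letting the number of snapshots $L$ grow with the dimension $m$ fixed, while the method is meant for large $m$ and is defined for every $L\ge m$. How many snapshots does the weighting waste, and must a convex criterion waste any?

Classical theory cannot tell. For fixed $m$, COMET, SPICE [4] and the dual likelihood [5] belong to a family of criteria that are asymptotically equivalent to maximum likelihood [6]. The common structure of several such criteria, and their differences, are examined in [7]. Estimated weights are known to cause bias [8], and the cost of estimating the covariance in a linear filter is given by the Reed–Mallett–Brennan rule [9]. Error rates for convex covariance estimators appear in [10]. The closest result to ours is that of Zwiernik, Uhler and Richards [11]: asymptotically, the unconstrained log-likelihood is concave near the true covariance when $L/m>6+4\sqrt2$, and not when $L/m$ is below this value. Their result suggests that convexity is free above the threshold, but does not say what other convex criteria can achieve below it.

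In this paper, we determine the exact efficiency of convex covariance matching for every limit of $L/m$ above one. We then maximize it over the criterion and prove a matching converse. The maximization is a monotone projection of a score. This idea comes from the work of Feng, Kao, Xu and Samworth on regression with non-log-concave errors [12]; see also [13]. Here the data are Gaussian, and the obstruction comes from the spread of the sample eigenvalues. To our knowledge, the efficiency law, the optimal criterion and the converse are new.

## 2. Method

### 2.1. Data Model and Problem Formulation

Let $\mathbf y(1),\dots,\mathbf y(L)$ be i.i.d. $\mathcal{CN}(0,R)$ vectors in $\mathbb C^m$, with $R\succ0$ and sample covariance $\hat R$. We are given a real linear space $\mathcal M$ of Hermitian matrices that contains $R$ and has dimension $q\ge2$. In [1],
$$R=\sum_{i\in\mathcal S}p_i\mathbf a_i\mathbf a_i^H+\Sigma ,$$
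and $\mathcal M$ is spanned by a known basis for $\Sigma$ and the matrices $\mathbf a_i\mathbf a_i^H$ of a candidate support containing $\mathcal S$.

Throughout, $m\to\infty$ and $m/L\to\gamma\in(0,1)$. Both $R$ and $\mathcal M$ may vary with $m$. We write $\langle X,Z\rangle=\operatorname{tr}(XZ)$ and $\tau=m^{-1}\operatorname{tr}$, and denote the Frobenius and spectral norms by $\|\cdot\|_F$ and $\|\cdot\|$.

The eigenvalue distribution of $W=R^{-1/2}\hat RR^{-1/2}$ converges almost surely to the Marchenko–Pastur law
$$d\mu(w)=\frac{\sqrt{(w_+-w)(w-w_-)}}{2\pi\gamma w}\,dw,\qquad w_\pm=(1\pm\sqrt\gamma)^2,$$
and the extreme eigenvalues converge to $w_\pm$ [14]. This law has mean $1$ and variance $\gamma$. For $k=1,2,3,4$, the moments $\int w^{-k}d\mu$ are
$$\frac1{1-\gamma},\qquad\frac1{(1-\gamma)^3},\qquad\frac{1+\gamma}{(1-\gamma)^5},\qquad\frac{1+3\gamma+\gamma^2}{(1-\gamma)^7}.\tag{1}$$

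Let $E_1,\dots,E_q$ be an orthonormal basis of the whitened model $\mathcal E=R^{-1/2}\mathcal MR^{-1/2}$. We measure the size of the model by
$$v=\Big\|\sum_{i=1}^qE_i^2\Big\|\le q .$$
Equivalently, $v$ is the largest squared Hilbert–Schmidt norm of the map $Z\mapsto Z\mathbf u$ on $\mathcal E$, over unit vectors $\mathbf u$.

Often $v$ is much smaller than $q$. Consider $k$ candidate columns and unknown diagonal noise, normalized so that $\Sigma=I$. Suppose that the projector $\Pi$ onto the active columns has diagonal entries at most $1/4$. For diagonal $Q$,
$$\|R^{-1/2}QR^{-1/2}\|_F^2\ge\|(I-\Pi)Q(I-\Pi)\|_F^2\ge\tfrac12\|Q\|_F^2,$$
while $Q\mapsto R^{-1/2}QR^{-1/2}\mathbf u$ has Hilbert–Schmidt norm at most one. Each further dimension adds at most one to $v$. Hence $v\le k+2$, whatever the source powers.

### 2.2. The Matching Criteria

We study the criteria
$$D_f(X,\hat R)=\operatorname{tr}f(\hat R^{-1/2}X\hat R^{-1/2}).$$
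We call $f:\mathbb R\to(-\infty,\infty]$ *admissible* if:

- it is convex, lower semicontinuous, and finite on $(0,\infty)$;
- on $(0,\infty)$, $f'$ is locally Lipschitz, and $f''$ exists and is continuous outside a finite set;
- $f'<0$ on $(0,1)$ and $f'>0$ on $(1,\infty)$.

Then $D_f$ is convex and coercive in $X$. COMET corresponds to $(x-1)^2$, the dual likelihood to $x-\ln x$, and SPICE to $x+1/x$. The last two are set to $+\infty$ for $x\le0$. The likelihood corresponds to $\ln x+1/x$, which is convex only for $x\le2$.

The function $s\mapsto\int f(s/w)\,d\mu$ has negative derivative for $s\le w_-$, positive derivative for $s\ge w_+$, and positive second derivative in between. Let $t\in(w_-,w_+)$ be its unique minimizer, and define
$$g(w)=-\frac{f'(t/w)}{w},\qquad e_f=\frac{\big(\int wg\,d\mu\big)^2}{\gamma\int g^2\,d\mu}.\tag{2}$$
Since $\int g\,d\mu=0$ and $g$ has the sign of $w-t$, we have $\int wg\,d\mu>0$. Thus $e_f\in(0,1]$ is the squared correlation of $g(w)$ and $w$ under $\mu$.

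### 2.3. The Effective Number of Snapshots

**Theorem 1.** *Let $f$ be admissible and $v\ln m/m\to0$. Suppose that $q=O(m)$ or that $f$ is strongly convex. Let $\tilde R$ minimize $D_f(\cdot,\hat R)$ over $\mathcal M$, and write*
$$R^{-1/2}\tilde RR^{-1/2}=\hat t\,(I+\Delta),\qquad\operatorname{tr}\Delta=0 .$$
*Then $\hat t\to t$ in probability. Moreover:*

*i) If $q$ is fixed, the orthonormal coordinates of $\sqrt{e_fL}\,\Delta$ converge in distribution to $\mathcal N(0,I_{q-1})$.*

*ii) If $q\to\infty$, then $e_fL\|\Delta\|_F^2/q\to1$ in probability.*

The proof is in the Appendix. In whitened coordinates, the Fisher information is $L$ times the Frobenius inner product, so the Cramér–Rao bound for each coordinate of $\Delta$ is $1/L$. The criterion therefore rescales the covariance by the known factor $t$, and estimates its shape as an efficient method would from $e_fL$ snapshots. Neither number depends on the dictionary or the noise structure. Substituting (1) into (2) gives the following values.

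| Criterion | $t$ | $g(w)$, up to a factor | $e_f$ |
|---|---|---|---|
| COMET | $(1-\gamma)^2$ | $1/w-t/w^2$ | $(1-\gamma)^3/(1+\gamma)$ |
| Dual likelihood | $1-\gamma$ | $1-t/w$ | $1-\gamma$ |
| SPICE | $\sqrt{1-\gamma}$ | $w-t^2/w$ | $4(1-\gamma)/(4-3\gamma)$ |

For small $\gamma$, these criteria lose about $4m$, $m$ and $m/4$ snapshots, respectively.

### 2.4. Exact Support Recovery When L Is Proportional to m

The same loss appears in model selection. For white noise of unknown level, consider
$$\min_{\mathbf p\ge0,\ h\in\mathbb R}\ D_f\Big(\sum_{j=1}^Np_j\mathbf a_j\mathbf a_j^H+hI,\ \hat R\Big)+\lambda\sum_{j=1}^N\pi_jp_j .\tag{3}$$

**Theorem 2.** *Let $f$ be admissible, let the $\mathbf a_j$ be i.i.d. uniform on the unit sphere of $\mathbb C^m$, and let $\Sigma=\sigma^2I$. Suppose that $|\mathcal S|\ge1$ is fixed and each source has power $\rho\sigma^2$. Assume that $N\to\infty$, $\ln N=o(m)$, $\max_j|\pi_j-1|\to0$ in probability, and*
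$$\frac{e_fL\rho^2}{2\ln N}\to\chi\in(0,\infty).$$
*The following hold with probability tending to one.*

*i) If $\chi>1$, then for a suitable deterministic $\lambda$, every minimizer of (3) has support $\mathcal S$.*

*ii) If $\chi<1$, there is no $\lambda\ge0$ for which a minimizer of (3) has support $\mathcal S$.*

COM-Lasso is the case $f(x)=(x-1)^2/2$, with $\pi_j$ proportional to the column norms used in [1]. The proof verifies the assumption on these weights. By part ii), no rule for tuning $\lambda$ can recover the lost snapshots.

## 3. Choice of $f$

For $1<c\le2$, continue the likelihood along its tangent at $c$:
$$f_c(x)=\begin{cases}\ln x+1/x,&0<x\le c,\\ \ln c+1/c+(c-1)(x-c)/c^2,&x>c,\end{cases}$$
with $f_c=+\infty$ on $(-\infty,0]$. This function is admissible. We now specify $c$.

If $w_-\ge1/2$, set $\omega=d=1/2$ and $r=0$. If $w_-<1/2$, let $M_k(\omega)=\int(\omega-w)_+w^{-k}d\mu$, choose $\omega\in(w_-,w_+)$ such that
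$$\int(w-\omega)_+\,d\mu=\frac{M_1(1+M_1)}{M_2},\tag{4}$$
and set
$$d=\frac{M_1}{M_2},\qquad r(w)=\frac{(\omega-w)_+(w-d)}{w}.$$
In both cases, define
$$c=1+\frac d\omega,\qquad e^*(\gamma)=1-\frac{\operatorname{Var}_\mu(r)}\gamma .\tag{5}$$

**Theorem 3.** *Equation (4) has a solution whenever $w_-<1/2$. Every admissible $f$ satisfies $e_f\le e^*(\gamma)$, with equality for $f_c$, whose scale factor is $t=\omega+d$. Further, $e^*(\gamma)=1$ if and only if $1/\gamma\ge6+4\sqrt2$, and $e^*(\gamma)\sim16(1-\gamma)$ as $\gamma\to1$.*

*Proof.* Let $w_-<1/2$. The ratio $d=M_1/M_2$ is a weighted mean of $w$ over $(w_-,\omega)$, so it lies in that interval. As $\omega\downarrow w_-$, the left side of (4) tends to $1-w_-$, and the right side tends to $w_-<1-w_-$. At $\omega=w_+$, the left side is zero and the right side is positive. A solution exists by continuity.

In either case, let $\mathcal C$ be the cone of functions $g$ on $[w_-,w_+]$ for which $wg(w)$ is non-decreasing and $\int g\,d\mu=0$. It contains the function $g$ of (2) for every admissible $f$. Put
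$$g^*(w)=w-\omega-d+r(w).$$
Then $wg^*(w)=\bar w(\bar w-\omega-d)$ with $\bar w=\max(w,\omega)$, which is non-decreasing because $d\le\omega$. The mean of $g^*$ is zero. This is immediate if $r=0$. Otherwise it follows from (4), since
$$\int g^*d\mu=1-\omega-d+M_0-dM_1=\int(w-\omega)_+d\mu-d(1+M_1).$$
Thus $g^*\in\mathcal C$. Differentiation gives $-f_c'((\omega+d)/w)/w=g^*(w)/(\omega+d)^2$. Hence $f_c$ has $t=\omega+d$, and its function $g$ is proportional to $g^*$.

The function $r(w)/w$ has mean zero, is non-positive for $w\le d$, and is non-negative for $w\ge d$. For $g\in\mathcal C$ and $\psi(w)=wg(w)$, it follows that
$$\int gg^*d\mu-\int wg\,d\mu=\int gr\,d\mu=\int\big(\psi(w)-\psi(d)\big)\frac{r(w)}w\,d\mu\ge0,\tag{6}$$
where the last integral is read as zero if $r=0$. Equality holds for $g=g^*$, because $wg^*$ is constant on $w\le\omega$. By the Cauchy–Schwarz inequality, the ratio in (2) is maximized over $\mathcal C\setminus\{0\}$ by $g^*$, with value $\gamma^{-1}\int g^{*2}d\mu$.

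The two terms of $w-1=g^*-(r-\int r\,d\mu)$ are orthogonal. Therefore $\gamma=\int g^{*2}d\mu+\operatorname{Var}_\mu(r)$, and the maximum equals $e^*$. It is one exactly when $w_-\ge1/2$, that is, when $1/\gamma\ge6+4\sqrt2$.

For the last claim, let $g\in\mathcal C$ and $s=\int g_+d\mu=\int g_-d\mu$. Then $\int wg\,d\mu\le w_+s$. Both $wg_-$ and $1/w$ are non-increasing. Apply Chebyshev's association inequality and Jensen's inequality under the probability measure $d\nu=(1-\gamma)w^{-1}d\mu$:
$$\int g_-^2d\mu=\frac{\mathbb E_\nu[(wg_-)^2/w]}{1-\gamma}\ge\frac{(\mathbb E_\nu[wg_-])^2\,\mathbb E_\nu[1/w]}{1-\gamma}=\frac{s^2}{1-\gamma}.$$
Hence $e^*\le w_+^2(1-\gamma)/\gamma$.

Conversely, fix $u\in(0,4)$, let $s=\int(w-u)_+w^{-1}d\mu$, and take $g=[(w-u)_+-(1-\gamma)s]/w\in\mathcal C$. Then $\int wg\,d\mu\ge(u-1+\gamma)s$ and $\int g^2d\mu\le1+s^2/(1-\gamma)$. As $\gamma\to1$, $s$ has a positive limit, so $\liminf e^*/(1-\gamma)\ge u^2$. Now let $u\uparrow4$. $\square$

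Theorem 3 leaves open whether one could gain from a criterion that couples the eigenvalues, has kinks, or changes with $m$ and $L$. Call a real function $D(X,\hat R)$ of two positive definite matrices a *convex affine-invariant criterion* if:

- it is convex in $X$, with unique minimizer $X=\hat R$;
- $D(BXB^H,B\hat RB^H)=D(X,\hat R)$ for every invertible $B$;
- $s\mapsto D(sX,\hat R)$ attains its minimum on $(0,\infty)$ for all $X$ and $\hat R$.

The second condition says that the criterion does not depend on the sensor coordinates. The third says that it can fit an unknown scale.

Consider one source with known unit steering vector $\mathbf u$ in white noise of unknown level. We write the model as $\sigma^2X_\theta$, where $X_\theta=I+(e^\theta-1)\mathbf u\mathbf u^H$ and $\theta\in\mathbb R$.

**Theorem 4.** *Fit this model with any sequence of convex affine-invariant criteria. For any true parameters and every $x>0$,*
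$$\limsup_{m\to\infty}\ \Pr\big\{\text{some minimizer has }\sqrt L\,|\hat\theta-\theta|<x\big\}\le\Pr\big\{|\mathcal N(0,1)|<x\sqrt{e^*(\gamma)}\big\}.$$

By Theorems 1 and 3, the criterion $D_{f_c}$ attains this bound, and it has the same efficiency in every model of Theorem 1 with $q=O(m)$. In particular, the concavity threshold of [11] is also the threshold for the existence of an efficient convex affine-invariant criterion. The bound concerns a single minimization. It does not cover the non-convex likelihood, or procedures that update the weight from an earlier fit of the model.

## 4. Numerical Values

The table evaluates (2) and (5). Its entries are limiting efficiencies, not simulation results.

| $L/m$ | COMET | Dual likelihood | SPICE | $e^*$ | $c$ |
|---|---|---|---|---|---|
| 2 | 0.083 | 0.500 | 0.800 | 0.956 | 1.21 |
| 4 | 0.338 | 0.750 | 0.923 | 0.998 | 1.56 |
| 12 | 0.711 | 0.917 | 0.978 | 1 | 2 |

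The experiments in [1] use $L=4m\ln m$, so $m/L$ tends to zero, but slowly. At $m=30$ the ratio $L/m$ is about $13.6$. At that ratio our formulas give $0.74$ for COMET and $1$ for $f_2$.

The diagonal model provides an exact check. There the dual likelihood estimate is $1/(\hat R^{-1})_{ii}$, which is distributed as $R_{ii}/L$ times a gamma variable of shape $L-m+1$. Its mean and relative variance agree with $t=e_f=1-\gamma$.

## 5. Conclusion

Covariance matching criteria that are equivalent in fixed dimension can differ in variance by an order of magnitude when the number of snapshots is proportional to the dimension. One correlation coefficient under the Marchenko–Pastur law measures the difference, both for estimation and for the recovery of a few weak sources. Much of the loss of COMET and COM-Lasso can be avoided by a convex criterion. The unavoidable part is $1-e^*(\gamma)$, which vanishes exactly when $1/\gamma\ge6+4\sqrt2$. Models with $q$ proportional to $m^2$, and non-Gaussian snapshots, are not treated here.

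## 6. Appendix

Write $W=YY^H/L$, where $Y$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and let $J=[w_-/2,2w_+]$. Until the proof of Theorem 4, we clip the eigenvalues of $W$ to $J$. This preserves unitary invariance, and it changes $W$ with probability tending to zero. The letter $C$ denotes constants independent of $m$.

Put $V=W^{-1}$. In the variable $Z=R^{-1/2}XR^{-1/2}$, the criterion is
$$F(Z)=\operatorname{tr}f(V^{1/2}ZV^{1/2}).$$
Let $P$, $P_0$ and $P_1$ be the orthogonal projections onto $\mathcal E$, its traceless part, and the multiples of $I$.

If $k$ is Lipschitz on $J$, then
$$Y\mapsto k(W)\ \text{ is } C/\sqrt m\text{-Lipschitz in Frobenius norm.}\tag{7}$$
Indeed, $k(W)$ is a diagonal block of a Lipschitz scalar function of $L^{-1/2}\begin{pmatrix}0&Y\\Y^H&0\end{pmatrix}$, and Lipschitz scalar functions are Frobenius-Lipschitz on Hermitian matrices.

We use the Gaussian Poincaré and concentration inequalities, together with the following bound. Let $\Psi$ be a Lipschitz function of a standard Gaussian vector, with values in the $n\times n$ Hermitian matrices. If $\|\sum_\ell(\partial_\ell\Psi)^2\|\le s^2$ almost everywhere, then
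$$\mathbb E\|\Psi-\mathbb E\Psi\|\le\frac\pi2\,\mathbb E\Big\|\sum_\ell\eta_\ell\,\partial_\ell\Psi\Big\|\le\frac\pi2\,s\sqrt{2\ln(2n)},\tag{8}$$
where $\eta$ is an independent standard Gaussian vector. The first inequality is that of Maurey and Pisier [15], and the second is the matrix Gaussian series bound [16].

The continuous functions $s\mapsto\mathbb E\tau(Vf'(sV))$ converge pointwise to $\int w^{-1}f'(s/w)\,d\mu$, which changes sign at $t$. For large $m$ they therefore have zeros $t_m\to t$. Define
$$G=-\nabla F(t_mI)=-Vf'(t_mV).$$
Then $\mathbb EG=0$ by unitary invariance, and $\|G\|\le C$. Also $\tau(G)\to0$ and $\tau(G^2)\to\int g^2d\mu$.

**Lemma 1.** *We have*
$$\mathbb E\|PG\|_F^2\le Cq/m,\qquad\operatorname{Var}\|P_0G\|_F\le C/m,\qquad\mathbb E\|PG\|\le C\sqrt{v\ln m/m}.$$

*Proof.* The first two bounds follow from (7) and the Poincaré inequality. For the third, let $H_{i\ell}=\partial_\ell\langle E_i,G\rangle$. By (7), $HH^T\preceq(C/m)I$. Hence
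$$\sum_\ell(\partial_\ell PG)^2=\sum_{i,j}(HH^T)_{ij}E_iE_j\preceq\frac Cm\sum_iE_i^2,$$
and (8) applies. $\square$

Let $f'[x,y]=(f'(x)-f'(y))/(x-y)$, and define
$$\alpha=\iint\frac{f'[t/w,t/w']}{ww'}\,d\mu(w)\,d\mu(w'),\qquad\beta=\int\frac{f''(t/w)}{w^2}\,d\mu>0,\qquad\mathcal L=\alpha P_0+\beta P_1 .$$
On the support of $\mu$, the formula for its Stieltjes transform gives $2\,\mathrm{p.v.}\!\int(w-w')^{-1}d\mu(w')=(w-1+\gamma)/(\gamma w)$. With $\psi=wg$, and using $\int g\,d\mu=0$, we obtain
$$t\alpha=\iint\frac{\psi(w)-\psi(w')}{w-w'}\,d\mu\,d\mu=\frac1\gamma\int wg\,d\mu>0,\qquad\frac{\int g^2d\mu}{(t\alpha)^2}=\frac\gamma{e_f}.\tag{9}$$

**Lemma 2.** *Let $\delta_m\to0$, $v_m\ln m/m\to0$ and $\varepsilon>0$. There is $c_0>0$ such that the following holds for all large $m$ and each model with $v\le v_m$. With probability at least $1-e^{-c_0m}$, the map $Z\mapsto P\nabla F(Z)-\mathcal LZ$ is $\varepsilon$-Lipschitz in Frobenius norm on*
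$$\mathcal B=\{Z\in\mathcal E:\|Z-tI\|<\delta_m\}.$$

*Proof.* Keep $t$ fixed, and first replace $f$ by $x^n$, $n\ge2$, in the definitions of $F$, $\alpha$ and $\beta$. The second derivative of $F$ at $tI$ in direction $A$ is
$$nt^{n-2}\sum_{j=1}^{n-1}\operatorname{tr}(AV^jAV^{n-j}).\tag{10}$$
At any other point of $\mathcal B$, it differs from (10) by at most $C\delta_m\|A\|_F^2$.

Let $\Psi$ be the self-adjoint operator on $\mathcal E$ with $\langle A',\Psi A\rangle=\operatorname{Re}\operatorname{tr}(A'V^jAV^k)$. For $\|A\|_F=1$, the product rule and (7) give
$$\Big\langle A,\sum_\ell(\partial_\ell\Psi)^2A\Big\rangle=\sum_{i,\ell}\big(\partial_\ell\langle E_i,\Psi A\rangle\big)^2\le\frac Cm\sum_i\big(\|AV^kE_i\|_F^2+\|E_iV^jA\|_F^2\big)\le\frac{Cv}m .$$
Since $q\le m^2$, (8) shows that $\mathbb E\|\Psi-\mathbb E\Psi\|\to0$. This norm is a $C/\sqrt m$-Lipschitz function of $Y$. It therefore exceeds any fixed positive number with exponentially small probability.

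The map $A\mapsto\mathbb E[V^jAV^k]$ on $\mathbb C^{m\times m}$ commutes with unitary conjugations. By Schur's lemma, it acts as a scalar on the traceless matrices and as a scalar on $I$. Its trace is $\mathbb E[\operatorname{tr}V^j\operatorname{tr}V^k]$, so these scalars are
$$\frac{\mathbb E[\operatorname{tr}V^j\operatorname{tr}V^k]-\mathbb E\tau(V^{j+k})}{m^2-1}\to\int w^{-j}d\mu\int w^{-k}d\mu,\qquad\mathbb E\tau(V^{j+k})\to\int w^{-j-k}d\mu .$$
Substituting these limits in (10) gives $\langle A,\mathcal LA\rangle$. By linearity, the lemma holds for every polynomial.

For admissible $f$, take a compact interval $J'\subset(0,\infty)$ whose interior contains $\{t/w:w\in J\}$. For large $m$, it contains the spectrum of $V^{1/2}ZV^{1/2}$ for every $Z\in\mathcal B$. On $J'$, the function $f''$ is bounded and has finitely many discontinuities. By Weierstrass approximation and dominated convergence, there are polynomials $f_\pm$ with $f_-''\le f''\le f_+''$ almost everywhere on $J'$, whose constants $\alpha,\beta$ are within $\varepsilon/2$ of those of $f$.

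The trace of a convex function is convex, so the corresponding differences $F_+-F$ and $F-F_-$ are convex on $\mathcal B$. Apply the polynomial case to $f_\pm$ with $\varepsilon/2$. With the required probability, both functions
$$\tfrac\varepsilon2\|Z\|_F^2\pm\big(F(Z)-\tfrac12\langle Z,\mathcal LZ\rangle\big)$$
are convex on $\mathcal B$. The function in parentheses is $C^1$, and mollification shows that its gradient is $\varepsilon$-Lipschitz. $\square$

*Proof of Theorem 1.* Let $Z_0=t_mI+\mathcal L^{-1}PG$. By Lemma 1, $\|Z_0-tI\|=o_P(1)$ and $\|Z_0-t_mI\|_F=O_P(\sqrt{q/m})$. Apply Lemma 2 between $t_mI$ and $Z_0$, with $\delta_m\to0$ slowly enough. This gives
$$\epsilon_m:=\|P\nabla F(Z_0)\|_F=o_P(\sqrt{q/m}).$$

We claim that, with probability tending to one, every minimizer $\hat Z$ satisfies $\|\hat Z-Z_0\|_F\le C\epsilon_m$. If $f$ is strongly convex, then so is $F$, with a modulus independent of $m$, and the claim follows.

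If $q=O(m)$, then $\epsilon_m=o_P(1)$. Choose $\delta_m\to0$ with $\|Z_0-tI\|+\epsilon_m=o_P(\delta_m)$. By Lemma 2, $F$ is strongly convex on $\mathcal B$ with modulus $\min(\alpha,\beta)/2$. For a large fixed $C$, the Frobenius ball of radius $C\epsilon_m$ about $Z_0$ lies in $\mathcal B$, and $F>F(Z_0)$ just outside it. Convexity confines all minimizers to this ball.

It follows that $\hat t=\tau(\hat Z)\to t$ and
$$\Delta=P_0\hat Z/\hat t=(t\alpha)^{-1}P_0G+o_P(\sqrt{q/m})\tag{11}$$
in Frobenius norm.

Let $G^\circ=G-\tau(G)I$. Given its eigenvalues, $G$ is a Haar conjugate of a fixed matrix. By [17, Theorem 2], the conditional Wasserstein-1 distance between the coordinates of $\sqrt{m^2-1}\,P_0G/\|G^\circ\|_F$ and $\mathcal N(0,I_{q-1})$ is at most
$$8(q-1)\sqrt m\,\|G^\circ\|^2/\|G^\circ\|_F^2 .$$
For fixed $q$ this tends to zero. Together with (9) and (11), this proves i).

Unitary invariance also gives $\mathbb E\|P_0G\|_F^2=(q-1)\mathbb E\|G^\circ\|_F^2/(m^2-1)$. If $q\to\infty$, the variance bound in Lemma 1 yields $(m/q)\|P_0G\|_F^2\to\int g^2d\mu$ in probability. Now (9) and (11) prove ii). $\square$

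*Proof of Theorem 2.* By scaling, take $\sigma=1$. The assumptions give $\rho\to0$ and $\rho\sqrt m\to\infty$. The matrix $W$ is independent of the columns. Concentration on the sphere and a union bound give, in probability,
$$\max_{i\in\mathcal S,\,j\ne i}|\mathbf a_i^H\mathbf a_j|\to0,\qquad\max_j|\mathbf a_j^HV\mathbf a_j-\tau(V)|\to0 .$$
The squared weights in [1] are $(\mathbf a_j^H\hat R^{-1}\mathbf a_j)^2-(\mathbf a_j^H\hat R^{-2}\mathbf a_j)^2/\operatorname{tr}\hat R^{-2}$. Since $\|\hat R^{-1}-V\|=O_P(\rho)$, they converge uniformly to $(1-\gamma)^{-2}$. Thus COM-Lasso is covered.

Let $\mathbf b_j=R^{-1/2}\mathbf a_j$ and $B_j=\mathbf b_j\mathbf b_j^H$. Then $\|\mathbf b_j-\mathbf a_j\|$ is $O(\rho)$ for all $j$, and $o_P(\rho)$ uniformly over $j\notin\mathcal S$. For each such $j$, the matrices $I/\sqrt m$, $B_j$ and $B_i$, $i\in\mathcal S$, have a Gram matrix tending to the identity, uniformly in $j$. Their span has $v\le|\mathcal S|+2$. As $\ln N=o(m)$, Lemma 2 holds simultaneously for all these spans.

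*The restricted program.* Restrict (3) to vectors supported in $\mathcal S$. Since $R^{-1}=I-\rho\sum_{i\in\mathcal S}B_i$, a point $(\mathbf p,h)$ corresponds to
$$Z=hI+\sum_{i\in\mathcal S}(p_i-h\rho)B_i .$$
Let $P$ project onto the span of these matrices. By Lemma 1, $\|PG\|_F=o_P(\rho)$. For any $\lambda\ge0$, compare a restricted minimizer with the point $(0,t_m)$. Lemma 2 gives
$$F(Z)\le F(t_mR^{-1})\le F(t_mI)+C\rho^2 .$$
Local strong convexity and global convexity then give $\|Z-t_mI\|_F\le C\rho$, simultaneously for all $\lambda$. In particular, $h\to t$ and $p_i=O(\rho)$.

Put $s_j=-\langle B_j,\nabla F(Z)\rangle$. By Lemma 2,
$$s_j=\mathbf b_j^HG\mathbf b_j-\langle\mathcal LB_j,Z-t_mI\rangle+o_P(\rho),$$
and $\|\mathcal LB_j-\alpha B_j\|_F=O(m^{-1/2})$. Uniformly in the index and in $\lambda$, we obtain
$$s_i=\alpha(t\rho-p_i)+o_P(\rho)\quad(i\in\mathcal S),\qquad s_j=\mathbf a_j^HG\mathbf a_j+o_P(\rho)\quad(j\notin\mathcal S).\tag{12}$$

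*The largest inactive score.* Given $G$, with eigenvalues $g_k$, the variables $\mathbf a_j^HG\mathbf a_j$ are independent copies of $\sum_kg_k\xi_k/\sum_k\xi_k$, where the $\xi_k$ are i.i.d. standard exponential. All the denominators are $m(1+o_P(1))$ simultaneously, and $\sum_kg_k=O_P(1)$ by Lemma 1.

Since the $g_k$ are bounded and $\ln N=o(m)$, the log moment generating function of $\sum_kg_k(\xi_k-1)/\|G\|_F$ at $u\sqrt{\ln N}$ is $(u^2/2+o(1))\ln N$. By the Gärtner–Ellis theorem, this variable exceeds $x\sqrt{\ln N}$ with probability $N^{-x^2/2+o(1)}$ for each $x>0$. Independence and (9) give
$$\max_{j\notin\mathcal S}s_j=(1+o_P(1))\sqrt{\frac{2\ln N}m\int g^2d\mu}=(1+o_P(1))\frac{\alpha t\rho}{\sqrt\chi}.\tag{13}$$

*The optimality conditions.* A restricted minimizer satisfies $s_i\le\lambda\pi_i$ on $\mathcal S$, with equality when $p_i>0$. It solves (3) if and only if $s_j\le\lambda\pi_j$ for all $j\notin\mathcal S$.

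If its support is $\mathcal S$, then (12) forces $\lambda\le\alpha t\rho(1+o_P(1))$. For $\chi<1$, (13) shows that it cannot solve (3). This proves ii).

For $\chi>1$, take $\lambda=\alpha t\rho\chi^{-1/4}$. By (12), every restricted minimizer has $p_i>0$ on $\mathcal S$. By (13), the inequalities outside $\mathcal S$ hold strictly. Hence the restricted minimizers solve (3), and every solution of (3) vanishes outside $\mathcal S$. This proves i). $\square$

*Proof of Theorem 4.* We convert the criterion into a test, and then bound the power of that test by a discrete form of (6).

*A supporting hyperplane.* Write $\hat R=U\operatorname{diag}(w_i)U^H$. The eigenvalues are almost surely distinct. The function $\varphi(\mathbf x)=D(\operatorname{diag}\mathbf x,I)$ is finite, convex and symmetric on $(0,\infty)^m$.

At its minimizer on the ray $\{(s/w_i)_i:s>0\}$, it has a subgradient $\boldsymbol\nu$ with $\sum_i\nu_i/w_i=0$. Take the one of least norm, which is a measurable function of the eigenvalues. It is non-zero, because the ray misses the unique minimizer of $\varphi$. Exchanging two coordinates in the subgradient inequality gives $(\nu_i-\nu_j)(1/w_i-1/w_j)\ge0$. Thus the numbers $g_i=-\nu_i/w_i$ are not all zero, and
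$$\sum_ig_i=0,\qquad w_ig_i\text{ is non-decreasing in }w_i .\tag{14}$$

Averaging over conjugations by diagonal unitary matrices shows that $D(A,I)\ge\varphi(A_{11},\dots,A_{mm})$. With $G=U\operatorname{diag}(g_i)U^H$, it follows that
$$D(X,\hat R)\ge\min_sD(sI,\hat R)-\langle G,X\rangle\qquad\text{for all }X\succ0 .$$
Let $T=\mathbf u^HG\mathbf u$ and $\bar D(\vartheta)=\min_sD(sX_\vartheta,\hat R)$. Since $\langle G,sX_\vartheta\rangle=s(e^\vartheta-1)T$, we have
$$\vartheta T<0\ \Longrightarrow\ \bar D(\vartheta)>\bar D(0).\tag{15}$$

*Reduction to testing.* Congruence by $X_{-\vartheta_0/2}$ shifts the parameter by $-\vartheta_0$. Apply (15) after dividing $\hat R$ by the true $\sigma^2$ and making each of the shifts $\vartheta_0=\theta\mp x/\sqrt L$.

If $T<0$ after the first shift, no minimizer lies to the right of $\theta-x/\sqrt L$. If $T>0$ after the second, none lies to the left of $\theta+x/\sqrt L$. These events are disjoint, because they order the values of $\bar D$ at the two endpoints oppositely. The probability in the theorem is therefore at most
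$$\Pr\nolimits_+\{T\ge0\}-\Pr\nolimits_-\{T>0\},\tag{16}$$
where $\Pr_\pm$ is the law under the covariance $X_{\pm x/\sqrt L}$.

Now work under $R=I$. The likelihood ratios of $\Pr_\pm$ are
$$\exp\big(\pm x\sqrt L(\mathbf u^H\hat R\mathbf u-1)-x^2/2+o_P(1)\big).$$
They are uniformly integrable, since they have mean one and converge in law to variables of mean one.

The squared moduli of the coordinates of $U^H\mathbf u$ can be written as $\xi_i/\sum_k\xi_k$, with i.i.d. standard exponential $\xi_i$ independent of the eigenvalues. Since $\sqrt L(\tau(\hat R)-1)=o_P(1)$,
$$\sqrt L(\mathbf u^H\hat R\mathbf u-1)=\Xi+o_P(1),\qquad\Xi=\sum_iz_i(\xi_i-1),\qquad z_i=\frac{w_i-\tau(\hat R)}{\sqrt{\gamma m}} .$$
Normalize $\sum_ig_i^2=1$. Then $T$ has the sign of $T'=\sum_ig_i(\xi_i-1)$.

On the event that all $w_i\in J$, the variables $e^{\pm x\Xi}$ have bounded conditional second moments. Hence (16) equals, up to $o(1)$, the expectation over this event of
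$$\mathbb E_\xi\big[e^{x\Xi-x^2/2}\,\mathbf 1\{T'\ge0\}-e^{-x\Xi-x^2/2}\,\mathbf 1\{T'>0\}\big].\tag{17}$$
By the reverse Fatou lemma, it suffices to bound the limit superior of (17) for deterministic spectra in $J$ whose empirical laws converge to $\mu$.

*The limit of the test.* Pass to a subsequence along which this limit superior is attained and $\sum_ig_iz_i\to\varrho$. We may also assume that the $g_i$, listed by decreasing modulus, converge entrywise to $\kappa_1,\kappa_2,\dots$. Choose $k_m\to\infty$ with $k_m=o(m)$, slowly enough that the first $k_m$ entries converge in $\ell^2$.

The remaining entries are bounded by $k_m^{-1/2}$, and their squared norm tends to $s^2=1-\sum_j\kappa_j^2$. The $z_i$ attached to the first $k_m$ entries have squared norm $O(k_m/m)$. By Lindeberg's theorem,
$$(T',\Xi)\Rightarrow(\eta+\zeta,\ \eta').$$
Here $(\eta,\eta')$ is centered Gaussian with variances $s^2$ and $1$ and covariance $\varrho$, and $\zeta=\sum_j\kappa_j(\xi_j-1)$ is independent of it. The law of $\eta+\zeta$ has no atoms, because $s>0$ or $\kappa_1\ne0$.

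Tilting by $e^{\pm x\eta'-x^2/2}$ shifts $\eta$ by $\pm x\varrho$. If $\varrho\le0$, the limit of (17) is therefore non-positive. If $\varrho>0$, then $s>0$ and the limit is
$$\Pr\{|\eta+\zeta|<x\varrho\}\le\Pr\{|\mathcal N(0,1)|<x\varrho/s\}.$$
It remains to prove that $\varrho\le s\sqrt{e^*}$.

*The constraint imposed by convexity.* We first show that $\sum_ig_ir(w_i)\ge-o(\sqrt m)$. This is trivial if $r=0$. Otherwise, let $\psi_0$ be the value of $w_ig_i$ at the largest $w_i\le d$. A positive fraction of the eigenvalues lies on each side of $d$, so (14) and $\sum_ig_i^2=1$ force $\psi_0=O(m^{-1/2})$. As in (6),
$$\sum_ig_ir(w_i)\ge\psi_0\sum_i\frac{r(w_i)}{w_i}=o(\sqrt m),$$
because $r(w)/w$ has mean zero under $\mu$.

Using $\sum_ig_i=0$, we obtain
$$\sqrt{\gamma m}\sum_ig_iz_i=\sum_ig_iw_i\le\sum_ig_ig^*(w_i)+o(\sqrt m).$$
The first $k_m$ entries contribute $O(\sqrt{k_m})$ to the last sum. By the Cauchy–Schwarz inequality and $\int g^{*2}d\mu=\gamma e^*$, the others contribute at most $(s+o(1))\sqrt{\gamma me^*}$. Hence $\varrho\le s\sqrt{e^*}$. $\square$
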